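# Optimal Guarantees for Low-Rank Approximation from Linear Observations in Unitarily Invariant Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of estimating every $m\times n$ matrix, from one fixed set of $p$ linear measurements, with an error at most $K$ times that of its best rank-$r$ approximation. Lee and Bresler stated such a guarantee in the Frobenius norm with a dimension-free $K$, but a known averaging argument forces $K\gtrsim\sqrt{mn/p}$ there. We determine the best $K$ in every unitarily invariant norm, up to factors that are polylogarithmic in $r$ and independent of $m$, $n$, and $p$. The result holds for complex matrices, noiseless measurements, and $C_0r\max(m,n)\leqslant p\leqslant mn/2$. In the spectral norm the best constant lies between $c\sqrt r\,mn/(p\log^2 2r)$ and $C\sqrt r\,mn/p$. The lower bound applies to every operator and every decoder. The upper bound is attained by Ky Fan norm minimization with structured measurements. Gaussian measurements miss it, with high probability, by a factor of order at least $\sqrt{p/(r\max(m,n))}$.

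# 1 Introduction

Low-rank approximation from linear observations asks for a linear operator $\mathcal A:\mathbb C^{m\times n}\to\mathbb C^p$ and a decoder $\mathcal D$ such that

$$\Phi\big(X-\mathcal D(\mathcal AX)\big)\leqslant K\,\Phi(X-X_r)\qquad\forall X\in\mathbb C^{m\times n}. \tag{1}$$

Here $m\leqslant n$, $\Phi$ is a unitarily invariant norm, and $X_r$ is the singular value decomposition of $X$ truncated to $r$ terms. In compressed sensing, a guarantee of this form is called instance optimality [CDD09].

Lee and Bresler [LB09, Theorem 2.1] studied nuclear norm minimization with an ellipsoidal constraint. In the noiseless case their theorem asserts (1) for the Frobenius norm, with $K$ depending only on a rank-restricted isometry constant. This cannot hold as stated. Small isometry constants are available with $p=O(rn)$ [CP11]. On the other hand, the averaging argument of Cohen, Dahmen, and DeVore [CDD09], extended to matrices by Bourrier et al. [BDP+14], gives $K\gtrsim\sqrt{mn/p}$. The proof in [LB09] bounds $\|X-X_r\|_*$ by $r^{1/2}\|X-X_r\|_F$, although $X-X_r$ may have large rank. The guarantee is correct with $r^{-1/2}\|X-X_r\|_*$ on the right-hand side and suitable constants; see [CZ14].

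It remains to ask how small $K$ can be for a given number of measurements. For the nuclear norm, bounded $K$ is possible with $p=O(rn)$, and the question is tied to Gelfand widths of Schatten classes [CK15], [HPV21]. For the spectral norm, averaging gives only $K\gtrsim\sqrt{r\,mn/p}$, and we know of no stronger published bound. Widths do not directly settle this case. They compare two norms of a matrix in the null space, whereas a lower bound for (1) needs a matrix in the null space that is close to having rank $r$.

In this paper, we find the best $K$ for every $\Phi$, up to powers of $\log 2r$, when $C_0rn\leqslant p\leqslant mn/2$. For the spectral norm it grows linearly in $mn/p$. The main step is a structure theorem for arbitrary subspaces of matrices. We replace the large part of the projection onto the measurements by a short sum of maps that do not increase rank. The matching operators are built from quantum expanders. A different notion of matrix expander was used in [KOH11] to recover positive semidefinite matrices.

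# 2 Optimal Performance Guarantee

We write $\sigma_1\geqslant\sigma_2\geqslant\cdots$ for singular values and put $\langle X,Y\rangle=\mathrm{Tr}(Y^HX)$. The spectral, Frobenius, nuclear, and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|_{S_q}$. The Ky Fan norm $\|X\|_{(s)}$ is the sum of the $s$ largest singular values. Matrix norms are applied to vectors by viewing them as diagonal matrices, and $I_k$ denotes a matrix with $k$ unit singular values and no others. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $m\leqslant n$ and

$$\rho\triangleq\frac{p}{mn}.$$

Let $K_\Phi$ be the infimum of the constants $K$ for which (1) holds with some linear $\mathcal A:\mathbb C^{m\times n}\to\mathbb C^p$ and some map $\mathcal D$. No restriction is placed on the running time of $\mathcal D$ or on the rank of its output. Let $C_0$ be a sufficiently large absolute constant.

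**Theorem 2.1** *Let $C_0rn\leqslant p\leqslant mn/2$, and let $\Phi$ be the Schatten $q$-norm with $2<q\leqslant\infty$. Then*

$$\frac{c}{\log^2 2r}\;r^{\frac12-\frac1q}\Big(\frac{mn}{p}\Big)^{1-\frac1q}\;\leqslant\;K_\Phi\;\leqslant\;C_q\,r^{\frac12-\frac1q}\Big(\frac{mn}{p}\Big)^{1-\frac1q},$$

*where $C_q$ depends only on $q$.*

For a general norm, define

$$\kappa\triangleq\max\{\Phi(T):\|T\|\leqslant\rho,\ \|T\|_F^2\leqslant r\rho\},\qquad
\Gamma_\Phi\triangleq1+\frac1\kappa\max_{1\leqslant k\leqslant r}\sqrt{\frac rk}\,\Phi(I_k),$$

where $T$ ranges over $\mathbb C^{m\times n}$.

**Theorem 2.2** *Let $C_0rn\leqslant p\leqslant mn/2$. For every unitarily invariant norm $\Phi$,*

$$\frac{c\,\Gamma_\Phi}{\log^2 2r}\leqslant K_\Phi\leqslant C\,\Gamma_\Phi\log^{3/2}2r .$$

*The upper bound is attained by minimizing a convex weighted nuclear norm subject to the measurements and truncating the result to rank $r$.*

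For the nuclear norm $\Gamma_\Phi\leqslant2$, and for the Frobenius norm $\Gamma_\Phi=1+\sqrt{mn/p}$. For fixed $r$, the theorem gives the exact order of $K_\Phi$ in every norm. The lower bounds also limit guarantees that carry an additional noise term, since the noise may be zero. They follow from the next result.

**Theorem 2.3** *Let $1\leqslant k\leqslant r$ and $rn\leqslant p\leqslant mn/2$. The null space of every linear $\mathcal A:\mathbb C^{m\times n}\to\mathbb C^p$ contains a matrix $H$ with*

$$\|H\|_{(k)}\geqslant k,\qquad \|H-H_r\|_F\leqslant C\sqrt{k\rho},\qquad \|H-H_r\|\leqslant C\rho\sqrt{\frac kr}\,\log^2\frac{2r}{k}.$$

In particular, every subspace of codimension $p\in[n,mn/2]$ contains a nonzero matrix with $\sigma_2/\sigma_1\leqslant Cp/(mn)$. By Theorem 2.1, this order is optimal for $p\geqslant C_0n$.

The usual random operators do not attain these bounds.

**Proposition 2.4** *Let $rn\leqslant p\leqslant mn/2$, and let $\mathcal A$ have independent standard complex Gaussian coefficients. With probability at least $1-C/n$, every decoder satisfying (1) in the spectral norm has $K\geqslant c\sqrt{m/\rho}$.*

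For example, take $r=1$ and $p=mn/2$. As $m\to\infty$, the best spectral constant stays bounded, while the Gaussian constant is at least $c\sqrt m$.

# 3 Proof of Lower Bound

In this section $rn\leqslant p\leqslant mn/2$ and $1\leqslant k\leqslant r$. We identify $\mathbb C^{m\times n}$ with $\mathbb C^m\otimes\mathbb C^n$, so that $(A\otimes B)X=AXB^T$.

To *cap* a matrix $T$ at $a$ is to replace each $\sigma_i$ by $\min(\sigma_i,a)$. Let $\mathrm{ex}(T,a)$ be the Frobenius norm of the part removed. It equals the Frobenius distance from $T$ to the spectral ball of radius $a$. For every integer $h\geqslant1$,

$$\mathrm{ex}(T,a)^2\leqslant a^{2-2h}\|T\|_{S_{2h}}^{2h}. \tag{2}$$

We begin with the averaging argument of [CDD09], [BDP+14].

**Lemma 3.1** *The null space of $\mathcal A$ contains $H$ with $\|H\|_{(k)}\geqslant k/2$, $\|H\|_F^2\leqslant k$, and $\|H-H_k\|_F^2\leqslant k\rho$.*

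**Proof** Let $\Pi$ be the orthogonal projection onto the range of $\mathcal A^*$. A uniformly random rank-$k$ partial isometry $W$ has $\mathbb E\|\Pi W\|_F^2\leqslant k\rho$. Fix $W$ with $\|\Pi W\|_F^2\leqslant k\rho$, and put $H=W-\Pi W$. Then $\|H\|_{(k)}\geqslant\langle H,W\rangle\geqslant k(1-\rho)$. The other two bounds are immediate. ∎

Next we rescale the measurements so that no row or column direction is overrepresented. This is a partial form of the scalings of Forster [For02] and Gurvits [Gur04].

**Lemma 3.2** *There are positive semidefinite contractions $A$ on $\mathbb C^m$ and $B$ on $\mathbb C^n$ with the following properties. The spaces $\mathcal U=\ker(I-A)$ and $\mathcal V=\ker(I-B)$ have dimensions at least $m/2$ and $n/2$. An orthonormal basis $(Y_i)$ of $R=(A\otimes B)\,\mathrm{range}(\mathcal A^*)$ satisfies*

$$\Big\|\sum_iY_iY_i^H\Big\|\leqslant 2\rho n,\qquad\Big\|\sum_iY_i^HY_i\Big\|\leqslant2\rho m. \tag{3}$$

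**Proof** Fix $\eta>0$ and write $\mathcal C=(A\otimes B)\mathcal A^*$. Over invertible contractions $A,B$, minimize

$$\log\det(\eta I+\mathcal C^*\mathcal C)-\frac{2p}{m}\log\det A^HA-\frac{2p}{n}\log\det B^HB .$$

The objective tends to infinity as $A$ or $B$ becomes singular, so a minimizer exists. It depends only on $A^HA$ and $B^HB$, so we may take $A,B$ positive definite. Put $\Pi=\mathcal C(\eta I+\mathcal C^*\mathcal C)^{-1}\mathcal C^*$. Then $0\preceq\Pi\preceq I$ and $\mathrm{Tr}\,\Pi\leqslant p$.

For an orthogonal projection $Q$, replace $A$ by $(I+tQ)^{1/2}A$. The derivative of the objective at $t=0$ is

$$\mathrm{Tr}\big(\Pi(Q\otimes I)\big)-\frac{2p}m\,\mathrm{rank}\,Q .$$

Small negative $t$ is always feasible, so this quantity is nonpositive. If $Q$ projects onto the range of $I-A$, small positive $t$ is feasible too. The derivative then vanishes, which gives $\mathrm{rank}(I-A)\leqslant m/2$. The same argument applies to $B$.

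Let $\eta\to0$ along a sequence for which $A$, $B$, and $\Pi$ converge. The rank and trace inequalities persist. Since $\|(I-\Pi)\mathcal C\|\leqslant\sqrt\eta$, the limiting $\Pi$ fixes $R$. It therefore dominates the orthogonal projection onto $R$. Taking $Q$ of rank one gives (3). ∎

From now on, $P$ denotes the orthogonal projection onto $R$. Its rank is at most $p$, and

$$PZ=0\quad\Longrightarrow\quad\mathcal A\big((A\otimes B)Z\big)=0. \tag{4}$$

The following lemma removes residuals that are small in the Frobenius norm. Its proof iterates the Gaussian shift argument for the dual Sudakov inequality [LT91, Section 3.3].

**Lemma 3.3** *Let $(z_i)$ be a finite family of more than $e^{2kn}$ elements of $R$ with $\|z_i\|_F\leqslant\delta$. Then there are indices $i\neq i'$ and a matrix $T$ such that*

$$z_i-z_{i'}=PT,\qquad\|T\|\leqslant C\delta\sqrt{\rho/k},\qquad\|T\|_F\leqslant C\delta .$$

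**Proof** We use [BBH23, Theorem 2.7 and Lemma 2.5]. Let $G=\sum g_iM_i$, with independent standard real Gaussians $g_i$ and $n\times n$ matrices $M_i$. Suppose that $\|\sum M_iM_i^H\|$ and $\|\sum M_i^HM_i\|$ are at most $\sigma^2$, and that $\sum|\mathrm{Tr}(M_iZ)|^2\leqslant v^2\|Z\|_F^2$ for all $Z$. Then, for all integers $h\geqslant1$,

$$\big(n^{-1}\mathbb E\|G\|_{S_{2h}}^{2h}\big)^{1/2h}\leqslant2\sigma+2h^{3/4}\sqrt{v\sigma}.$$

Take the coefficients $Y_i$ and $\sqrt{-1}\,Y_i$, padded with zero rows. Then $G$ is a standard Gaussian vector of the real Euclidean space $R$, and we may use $v=\sqrt2$ and $\sigma=2\sqrt{\rho n}\geqslant2$. With $h=\lceil\log_2\sigma\rceil+1$, the right-hand side is at most $C_1\sigma$. By (2), for $\lambda\geqslant1$,

$$\mathbb E\,\mathrm{ex}(G,2C_1\lambda\sigma)^2\leqslant nC_1^2\sigma^2(2\lambda)^{2-2h}\leqslant nC_1^2/\lambda^2 .$$

Hence, for $0<\theta\leqslant1$ and $C_2=4C_1^2$, the symmetric convex set

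$$\mathcal K_\theta=\{Z\in R:\mathrm{ex}(Z,C_2\sigma/\theta)\leqslant\theta\sqrt n\}$$

has Gaussian measure at least $1/2$. By symmetry, its translate by $z\in R$ has measure at least $\frac12e^{-\|z\|_F^2/2}$.

We now perform steps $j=0,\dots,n-1$, starting from $z_i^0=z_i$. Put

$$\delta_j=8^{-j}\delta,\qquad\ell_j=4^{-j}kn,\qquad\theta_j=2^{-j-4}.$$

Suppose the surviving indices have residuals $z_i^j\in R$ with $\|z_i^j\|_F\leqslant\delta_j$. By averaging, some point lies in at least a fraction $\frac12e^{-\ell_j/2}$ of the sets $(\sqrt{\ell_j}/\delta_j)z_i^j+\mathcal K_{\theta_j}$. Keep those indices and fix one of them, $i_0$. Then

$$z_i^j-z_{i_0}^j\in(2\delta_j/\sqrt{\ell_j})\,\mathcal K_{\theta_j}.$$

Let $T_i^j$ be this difference capped at $2C_2\delta_j\sigma/(\theta_j\sqrt{\ell_j})=C2^{-j}\delta\sqrt{\rho/k}$. Set $z_i^{j+1}=P(z_i^j-z_{i_0}^j-T_i^j)$. Then $\|T_i^j\|_F\leqslant2\delta_j$ and $\|z_i^{j+1}\|_F\leqslant\delta_j/8$.

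The fraction of indices surviving all steps is at least $2^{-n}e^{-2kn/3}\geqslant e^{-2kn}$. So two indices $i\neq i'$ survive, and

$$T=\sum_{j<n}(T_i^j-T_{i'}^j)+z_i^n-z_{i'}^n$$

satisfies $PT=z_i-z_{i'}$. The norm bounds follow by summation, because $8^{-n}\leqslant m^{-1/2}\leqslant\sqrt{\rho/k}$. ∎

We also need a consequence of the iterated noncommutative Khintchine inequality of Haagerup and Pisier [HP93]. A finite family $(C_{st})$ of matrices of equal size has four *block arrangements*: a single block row, a single block column, $[C_{st}]_{s,t}$, and $[C_{st}]_{t,s}$.

**Lemma 3.4** *Suppose all four arrangements have spectral norm at most $\nu$, and put $S^2=\sum\|C_{st}\|_F^2$. Let $g,g'$ be independent standard real Gaussian vectors. Let $T$ be either $\sum g_sg'_tC_{st}$ or $\sum(g_sg_t-\mathbb Eg_sg_t)C_{st}$. Then $\mathbb E\|T\|_F^2\leqslant4S^2$ and, for every $N\geqslant1$,*

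$$\mathbb E\,\mathrm{ex}(T,C\nu\log2N)^2\leqslant S^2/N .$$

**Proof** Write $Q(x,y)=\sum x_sy_tC_{st}$. By rotation invariance, $Q(g,g)-Q(g',g')$ has the law of $Q(g,g')+Q(g',g)$. By Jensen's inequality, each $L_{2h}$ norm of the second form of $T$ is thus at most twice that of the first, for any matrix norm. The first form has $\mathbb E\|T\|_F^2=S^2$.

The noncommutative Khintchine inequality [Pis03, Section 9.8] bounds $(\mathbb E\|\sum g_sM_s\|_{S_{2h}}^{2h})^{1/2h}$ by $C\sqrt h$ times the larger of the $S_{2h}$ norms of the block row and block column of the $M_s$. Apply it to $g$ and then to $g'$. Each of the four arrangements has Frobenius norm $S$, so

$$\mathbb E\|T\|_{S_{2h}}^{2h}\leqslant(C_1h)^{2h}\nu^{2h-2}S^2 .$$

Use (2) with $h=\lceil\log_2N\rceil+2$ and $a=C_2h\nu$. For large $C_2$, the resulting bound $(C_1h)^2(C_1/C_2)^{2h-2}S^2$ is at most $2^{-h}S^2$. ∎

**Definition 3.5** *Write a linear map $\Lambda$ on $\mathbb C^{m\times n}$ as $(\Lambda X)_{ab}=\sum_{c,d}\Lambda_{abcd}X_{cd}$. For $I\subset\{1,2,3,4\}$, the $I$-flattening of $\Lambda$ is the matrix whose rows are indexed by the positions in $I$ and whose columns are indexed by the others. Its spectral norm is denoted by $|\Lambda|_I$. A map is elementary if it has the form $X\mapsto MXM'$ or $X\mapsto MX^TM'$.*

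Elementary maps do not increase rank. We write $\|\Lambda\|$ for the operator norm $|\Lambda|_{12}$, and $\|\Lambda\|_F$ for the common Frobenius norm of the flattenings. Inequality (3) says that $|P|_1^2\leqslant2\rho n$ and $|P|_2^2\leqslant2\rho m$.

The next lemma is the rank reduction step. Its sampling argument is a form of Maurey's empirical method [Pis81].

**Lemma 3.6** *Suppose that $\Lambda=P\Lambda$ and*

$$|\Lambda|_1,|\Lambda|_3\leqslant\delta\sqrt n,\qquad|\Lambda|_2,|\Lambda|_4\leqslant\delta\sqrt m . \tag{5}$$

*Let $1\leqslant M\leqslant N\leqslant p/n$, with $M$ an integer, and let $\lambda\geqslant2$. Put $\tau=\lambda\delta\sqrt{p/M}$ and $\nu=2\delta/(\lambda\sqrt\rho)$. Then*

$$\Lambda=P(\Lambda^0+\mathcal E)+\Theta+\Xi,$$

*where*

1. *$|\Lambda^0|_1,|\Lambda^0|_2\leqslant3\delta\sqrt n$ and $|\Lambda^0|_{13},|\Lambda^0|_{14}\leqslant2\tau$;*
2. *$\mathcal E$ is a sum of at most $2M$ elementary maps, and $\|\mathcal E\|_F\leqslant(2\delta+C\nu)\sqrt{mn}$;*
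3. *$\Theta=P\Theta$, $\|\Theta\|\leqslant C\nu\log2N$, and $\|\Xi\|_F\leqslant C\nu\sqrt{p/N}$.*

*If $M=1$, one may take $\mathcal E=\Theta=\Xi=0$.*

**Proof** We use the Cauchy–Schwarz inequality

$$\Big\|\sum M_i\otimes M'_i\Big\|^2\leqslant\Big\|\sum M_iM_i^H\Big\|\,\Big\|\sum M_i'^HM'_i\Big\|, \tag{6}$$

in which the two tensor factors may be interchanged. Since $\Lambda=P\Lambda$, we can write $\Lambda_{abcd}=\sum_i(Y_i)_{ab}(Z_i)_{cd}$, and then $\|\sum Z_i^HZ_i\|=|\Lambda|_4^2$. The 13- and 14-flattenings are $\sum Y_i\otimes Z_i$ and $\sum Y_i\otimes Z_i^T$. Thus (3) and (6) give

$$|\Lambda|_{13}\leqslant\delta\sqrt{2p},\qquad|\Lambda|_{14}\leqslant\delta\sqrt{2pm/n}. \tag{7}$$

Let $\Lambda^\flat$ consist of the terms with singular value $s_j>\tau$ in the singular value decomposition of the 13-flattening. Write

$$\Lambda^\flat_{abcd}=\sum_j(A_j)_{ac}(B_j)_{bd},\qquad\|A_j\|_F^2=\|B_j\|_F^2=s_j,$$

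where both families are orthogonal. The Gram matrix of the 1-flattening of $\Lambda$ is $\sum s_jA_jA_j^H$ plus positive semidefinite terms from the omitted singular values. The analogous statement holds at the other three positions. Consequently $|\Lambda^\flat|_i\leqslant|\Lambda|_i$ for $i=1,\dots,4$, and the norms

$$\Big\|\sum A_jA_j^H\Big\|,\quad\Big\|\sum B_jB_j^H\Big\|,\quad\Big\|\sum A_j^HA_j\Big\|,\quad\Big\|\sum B_j^HB_j\Big\| \tag{8}$$

are at most $|\Lambda|_i^2/\tau$ for $i=1,2,3,4$, respectively. Define $\Lambda^\sharp$ in the same way from the 14-flattening of $\Lambda$. The same bounds hold for it, with positions 3 and 4 exchanged. By (7), both maps vanish if $M=1$, and $\Lambda^\sharp$ vanishes unless $M>n/m$.

Put $\Lambda^0=\Lambda-\Lambda^\flat-\Lambda^\sharp$. Up to a permutation, the 14-flattening of $\Lambda^\flat$ is $\sum A_j\otimes B_j^T$. By (6) and (8),

$$|\Lambda^\flat|_{14}\leqslant|\Lambda|_1|\Lambda|_2/\tau\leqslant\delta^2n/\tau\leqslant\tau .$$

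Likewise $|\Lambda^\sharp|_{13}\leqslant\tau$. Since $|\Lambda-\Lambda^\flat|_{13}$ and $|\Lambda-\Lambda^\sharp|_{14}$ are at most $\tau$, assertion 1 follows.

With independent standard real Gaussians $g_{lj}$, let

$$\mathcal E^\flat=\frac1M\sum_{l=1}^M\Big(\sum_jg_{lj}A_j\Big)\otimes\Big(\sum_jg_{lj}B_j\Big).$$

This is a sum of $M$ elementary maps, and its mean is $\Lambda^\flat$. Define $\mathcal E^\sharp$ similarly with independent variables. Put $\mathcal E=\mathcal E^\flat+\mathcal E^\sharp$ and $\Delta=\Lambda^\flat+\Lambda^\sharp-\mathcal E$.

Viewed as an $mn\times mn$ matrix, $\mathcal E^\flat-\Lambda^\flat$ has the second form in Lemma 3.4. By (8), its four arrangements have norms at most

$$\frac{|\Lambda|_1|\Lambda|_2}{\tau\sqrt M},\qquad\frac{|\Lambda|_3|\Lambda|_4}{\tau\sqrt M},\qquad\frac{|\Lambda|_2|\Lambda|_3}{\tau M},\qquad\frac{|\Lambda|_1|\Lambda|_4}{\tau M}.$$

Each is at most $\delta^2\sqrt{mn/M}/\tau=\nu/2$. This remains true after exchanging positions 3 and 4, provided $M>n/m$. Hence the arrangements of $\Delta$ and of $P\Delta$ have norms at most $\nu$. Their block rows have ranks at most $mn$ and $p$, so the respective values of $S^2$ are at most $mn\nu^2$ and $p\nu^2$.

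By Lemma 3.4 and Markov's inequality, some realization satisfies

$$\|\Delta\|_F\leqslant C\nu\sqrt{mn},\qquad\mathrm{ex}(P\Delta,C\nu\log2N)\leqslant C\nu\sqrt{p/N}.$$

Let $\Theta$ be $P\Delta$ capped at $C\nu\log2N$, and let $\Xi=P\Delta-\Theta$. Capping does not enlarge the range, so assertion 3 holds. Assertion 2 follows from $\|\Lambda^\flat\|_F,\|\Lambda^\sharp\|_F\leqslant\|\Lambda\|_F\leqslant\delta\sqrt{mn}$. Applying $P$ to $\Lambda=\Lambda^0+\mathcal E+\Delta$ gives the decomposition. ∎

**Proposition 3.7** *Let $\varepsilon>0$, and let $N$ be an integer with $1\leqslant N\leqslant p/n$. There are subspaces $\mathcal U'\subset\mathcal U$ and $\mathcal V'\subset\mathcal V$, of dimensions at least $m/4$ and $n/4$, and linear maps such that*

$$P=P(\Lambda^0+\mathcal E)+\Xi\qquad\text{on }\mathcal U'\otimes\mathcal V'. \tag{9}$$

*Here $\mathcal E$ is a sum of at most $N-1$ elementary maps, and*

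$$\|\mathcal E\|_F\leqslant(\varepsilon+C\sqrt\rho)\sqrt{mn},\qquad\|\Xi\|_F\leqslant C\sqrt{p/N},$$

$$|\Lambda^0|_1,|\Lambda^0|_2\leqslant C\sqrt{\rho n},\qquad|\Lambda^0|_{13},|\Lambda^0|_{14}\leqslant C_\varepsilon\,\rho\sqrt{mn/N}\,\log2N .$$

**Proof** Let $J\geqslant0$ be the largest integer with $2^J\leqslant(N+3)/4$, so that $2^J>N/8$. Start from $\Theta_0=P$. For $j=0,\dots,J$, suppose that $\Theta_j=P\Theta_j$ and $\|\Theta_j\|\leqslant8^{-j}$. Put $\delta_j=2^{(j+3)/2}8^{-j}\sqrt\rho$.

For $i=1,2$ we have $|\Theta_j|_i\leqslant8^{-j}|P|_i$. Also $\|\Theta_j\|_F^2\leqslant64^{-j}p$. Thus the 3-flattening has at most $2^{-j-3}m$ singular values above $\delta_j\sqrt n$, and the 4-flattening has at most $2^{-j-3}n$ above $\delta_j\sqrt m$. Removing those directions gives orthogonal projections $Q_j,Q'_j$, of coranks at most $2^{-j-3}m$ and $2^{-j-3}n$, such that $\Lambda_j=\Theta_j(Q_j\otimes Q'_j)$ satisfies (5) with $\delta_j$.

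Apply Lemma 3.6 with $M_j=2^{J-j}$ and $\lambda_j=2^{j/2}L\log2N$, where $L$ is a large constant depending on $\varepsilon$. We obtain

$$\Lambda_j=P(\Lambda_j^0+\mathcal E_j)+\Theta_{j+1}+\Xi_j,$$

with parameters

$$\nu_j=\frac{2^{5/2}8^{-j}}{L\log2N},\qquad\tau_j\leqslant CL\,2^{-3j/2}\rho\sqrt{mn/N}\,\log2N .$$

For large $L$ we have $\|\Theta_{j+1}\|\leqslant8^{-j-1}$, so the induction continues. At the last step $M_J=1$, and $\mathcal E_J=\Theta_{J+1}=0$.

Let $\mathcal U'$ be the intersection of $\mathcal U$ with the ranges of all $Q_j$, and define $\mathcal V'$ similarly. At most $m/4$ and $n/4$ dimensions are lost. On $\mathcal U'\otimes\mathcal V'$ we have $\Lambda_j=\Theta_j$, so summing over $j$ gives (9). The number of elementary maps is at most $2\sum_{j<J}M_j=4(2^J-1)\leqslant N-1$. The norm bounds follow by summing geometric series and taking $L$ large enough. ∎

**Proof of Theorem 2.3** Let $\rho_0$ be a small absolute constant. If $\rho>\rho_0$, use twice the matrix of Lemma 3.1, noting that $\sigma_{r+1}(H)\leqslant\|H\|_F/\sqrt r$. Assume now that $\rho\leqslant\rho_0$, so that $k\leqslant\rho_0m$. Apply Proposition 3.7 with $N=\lfloor r/k\rfloor$ and an absolute constant $\varepsilon$ chosen below.

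Let $G$ and $G'$ each have $k$ independent columns. The columns are standard real Gaussian combinations of orthonormal bases of $\mathcal U'$ and $\mathcal V'$, respectively. Put $W=GG'^T/\sqrt{mn}$. For every linear map $\Lambda$,

$$\mathbb E\|\Lambda W\|_F^2\leqslant k\|\Lambda\|_F^2/(mn). \tag{10}$$

The matrix $\Lambda^0W$ has the first form in Lemma 3.4. Since $\|\Lambda^0\|_F\leqslant\sqrt m\,|\Lambda^0|_1$, it has $S^2\leqslant Ck\rho$. Its arrangements have norms at most

$$\frac{\max\{\sqrt k|\Lambda^0|_1,\ \sqrt k|\Lambda^0|_2,\ |\Lambda^0|_{13},\ |\Lambda^0|_{14}\}}{\sqrt{mn}}\leqslant\frac{C_\varepsilon\rho\log2N}{\sqrt N},$$

where we used $Nkn\leqslant p$. Let $T(W)$ be $\Lambda^0W$ capped at $C_\varepsilon\rho N^{-1/2}\log^22N$, with the constant supplied by Lemma 3.4. By (9),

$$z(W)\triangleq P\big(W-\mathcal EW-T(W)\big)=P\big(\Lambda^0W-T(W)\big)+\Xi W .$$

Use Lemma 3.4, (10), Markov's inequality, and the standard bounds on the singular values of a Gaussian matrix. With probability at least $1/2$, all of the following hold:

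$$\begin{gathered}\|\mathcal EW\|_F\leqslant C(\varepsilon+\sqrt\rho)\sqrt k,\qquad\|T(W)\|_F\leqslant C\sqrt{k\rho},\qquad\|z(W)\|_F\leqslant C\sqrt{k\rho/N},\\ \|W\|\leqslant C,\qquad\sigma_k(G)\geqslant\sqrt m/4 .\end{gathered} \tag{11}$$

Fix $G$ so that (11) has conditional probability at least $1/2$. The variable $G'$ is a standard Gaussian vector in real dimension $d\geqslant kn/4$. Every ball of radius $\sqrt{\theta d}$ has Gaussian measure at most $(e\theta)^{d/2}$, which is below $e^{-3kn}$ for a small absolute $\theta$. A maximal separated set therefore gives more than $e^{2kn}$ matrices $W$ that satisfy (11) and have pairwise Frobenius distance at least $c_1\sqrt k$. The constant $c_1$ does not depend on $\varepsilon$.

By Lemma 3.3, two of these matrices satisfy $z(W)-z(W')=PT'$, where $\|T'\|\leqslant C\rho/\sqrt N$ and $\|T'\|_F\leqslant C\sqrt{k\rho}$. Put

$$D=W-W',\qquad T=T(W)-T(W')+T',\qquad H=(A\otimes B)(D-\mathcal ED-T).$$

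Then $\mathcal AH=0$ by (4). Since $G$ is fixed, $\mathrm{rank}\,D\leqslant k$, and hence $\mathrm{rank}(D-\mathcal ED)\leqslant Nk\leqslant r$. Therefore $\sigma_{r+i}(H)\leqslant\sigma_i(T)$ for all $i\geqslant1$. This gives both required bounds on $H-H_r$.

Finally, $(A\otimes B)D=D$. Choosing $\varepsilon$ and then $\rho_0$ small, we have

$$\|D\|\,\|H\|_{(k)}\geqslant|\langle H,D\rangle|\geqslant\|D\|_F\big(\|D\|_F-\|\mathcal ED\|_F-\|T\|_F\big)\geqslant c_1^2k/2 .$$

Since $\|D\|\leqslant C$, multiplying $H$ by a constant completes the proof. ∎

**Proof of the lower bounds in Theorems 2.1 and 2.2** Taking $X=0$ in (1) shows that $\mathcal D(0)=0$. Hence

$$\Phi(H)\leqslant K\,\Phi(H-H_r)\qquad\forall H\in\ker\mathcal A, \tag{12}$$

and in particular $K\geqslant1$. For the matrix of Theorem 2.3, Ky Fan dominance gives $\Phi(H)\geqslant\Phi(I_k)$. The definition of $\kappa$ gives

$$\Phi(H-H_r)\leqslant C\kappa\sqrt{k/r}\,\log^22r .$$

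Maximizing over $k$ proves the lower bound in Theorem 2.2.

For the Schatten norm with $q\geqslant2$, interpolation gives $\kappa\leqslant r^{1/q}\rho^{1-1/q}$. The matrix $\rho I_{\lfloor r/\rho\rfloor}$ attains at least half of this value. The choice $k=1$ now proves the lower bound in Theorem 2.1. ∎

**Proof of Proposition 2.4** Let $\Pi$ be the orthogonal projection onto the range of $\mathcal A^*$, which is a uniformly distributed subspace. For $W=e_1e_1^H$, write $\Pi W=\alpha W+T$ with $T\perp W$. The variable $\alpha$ has the beta distribution with mean $\rho$ and variance at most $\rho^2/p$. So $\alpha\leqslant3\rho/2$ with probability at least $1-4/p$.

Also $\|T\|_F^2\leqslant\alpha$, and the direction of $T$ is that of a Gaussian matrix with its first entry set to zero. Thus $\|T\|\leqslant C\|T\|_F/\sqrt m$ with probability at least $1-C/n$. On these events, $H=(1-\alpha)W-T\in\ker\mathcal A$ has $\|H\|\geqslant1/4$ and $\sigma_2(H)\leqslant C\sqrt{\rho/m}$. Apply (12). ∎

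# 4 Proof of Upper Bound

Identify $\mathbb C^a\otimes\mathbb C^b$ with $\mathbb C^{a\times b}$. Call $x_1,\dots,x_k\in\mathbb C^{a\times b}$ a *perfect family* if $\sqrt b\,[x_1,\dots,x_k]$ has orthonormal columns. Such a family is orthonormal. We first construct a subspace in which every orthonormal family is close to a perfect one. This is a Dvoretzky-type argument, as in the study of generic entanglement [HLW06].

**Lemma 4.1** *Let $kb^2\leqslant d$. There are $a\leqslant Cd/b$ and a linear isometry $F:\mathbb C^d\to\mathbb C^{a\times b}$ with the following property. For all orthonormal $u_1,\dots,u_k$ and all $s_1\geqslant\dots\geqslant s_k\geqslant0$, some perfect family satisfies*

$$\sum_is_i\|Fu_i-x_i\|_F^2\leqslant\frac1{25}\sum_is_i .$$

**Proof** Fix a small absolute $\eta>0$. Let $a=\lceil\xi d/b\rceil$, where $\xi\geqslant\eta^{-2}$ is a large constant. Let $F_0$ have independent complex Gaussian entries of variance $1/(ab)$.

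For a fixed orthonormal frame $U=(u_1,\dots,u_i)$ with $i\leqslant k$, the matrix $M=\sqrt b\,[F_0u_1,\dots,F_0u_i]$ has independent entries of variance $1/a$. Its Frobenius distance from the set of matrices with orthonormal columns is at most $\|M^HM-I\|_F$. Moreover,

$$\mathbb E\|M^HM-I\|_F^2=(ib)^2/a\leqslant\eta^2ib .$$

By Gaussian concentration, the distance exceeds $2\eta\sqrt{ib}$ with probability at most $e^{-\xi\eta^2id}$. The frames have a Frobenius $\eta\sqrt i$-net of size at most $(3/\eta)^{2id}$. For large $\xi$, a union bound over $i$ and the nets gives a realization for which the distance bound holds at all net points. We may also require that all singular values of $F_0$ lie in $[1-\eta,1+\eta]$.

Let $F$ be the polar factor of $F_0$. For every frame, $\sqrt b\,[Fu_1,\dots,Fu_i]$ is then within $4\eta\sqrt{ib}$ of a matrix with orthonormal columns. Hence at least $(1-16\eta)ib$ of its singular values are at least $1-\sqrt\eta$.

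Put $M_s=\sqrt b\,[s_1Fu_1,\dots,s_kFu_k]$ and $i(t)=\#\{i:s_i\geqslant t\}$. Looking at the first $i(t)$ blocks shows that $M_s$ has at least $(1-16\eta)b\,i(t)$ singular values of size at least $(1-\sqrt\eta)t$. Integrating over $t>0$, and taking $\eta$ small, gives

$$\|M_s\|_*\geqslant(1-\sqrt\eta)(1-16\eta)\,b\sum_is_i\geqslant\frac{49}{50}\,b\sum_is_i .$$

Let $\sqrt b\,[x_1,\dots,x_k]$ be a polar factor of $M_s$ with orthonormal columns. Then $\|M_s\|_*=b\sum s_i\,\mathrm{Re}\langle Fu_i,x_i\rangle$, and expanding the squares proves the lemma. ∎

**Proposition 4.2** *Let $1\leqslant k\leqslant s\leqslant m$ and $\gamma\geqslant1$. There is a linear operator with at most $C\gamma^2mnk/s$ measurements such that every $H$ in its null space satisfies $\|H\|_{(s)}\geqslant\gamma\|H\|_{(k)}$.*

**Proof** Put $b=\lfloor\sqrt{s/k}\rfloor$ and $\omega=b^{-1/2}\sum_{i\leqslant b}e_i\otimes e_i$. We use Pisier's nonasymptotic form [Pis14, (4.6)] of Hastings' theorem [Has07]. For all $b$ and $L$, there are $b\times b$ unitary matrices $U_1,\dots,U_L$ such that

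$$J=\frac1L\sum_lU_l\otimes\bar U_l\qquad\text{satisfies}\qquad\|J-\omega\omega^H\|\leqslant\frac{C_1}{\sqrt L}.$$

Take $L=\lceil4C_1^2\gamma^2\rceil$. Let $F:\mathbb C^m\to\mathbb C^a\otimes\mathbb C^b$ and $F':\mathbb C^n\to\mathbb C^{a'}\otimes\mathbb C^b$ be given by Lemma 4.1. The measurements are

$$\langle FXF'^H,\ M\otimes\bar U_l\rangle,\qquad l=1,\dots,L,$$

where $M$ runs over a basis of $\mathbb C^{a\times a'}$. Their number is $aa'L\leqslant C\gamma^2mnk/s$.

Let $H$ be in the null space. The matrix $\widetilde H=FHF'^H$ has a singular value decomposition $\sum s_iu_iv_i^H$, where $s_i=\sigma_i(H)$ and $u_i,v_i$ lie in the ranges of $F,F'$. Choose perfect families $(x_i)$ and $(x'_i)$ for the first $k$ left and right singular vectors, with weights $s_i$. Write $x_i=(O_i\otimes I)\omega$, where the $O_i$ are isometries with mutually orthogonal ranges. Define $O'_i$ similarly.

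The matrix $\sum_i(O_i\otimes I)J(O'_i\otimes I)^H$ is a sum of matrices of the form $M\otimes\bar U_l$, so it is orthogonal to $\widetilde H$. It equals $V+Y$, where

$$V=\sum_{i\leqslant k}x_ix_i'^H,\qquad\mathrm{rank}\,Y\leqslant kb^2\leqslant s,\qquad\|Y\|\leqslant\frac1{2\gamma}.$$

Therefore

$$|\langle\widetilde H,V\rangle|=|\langle\widetilde H,Y\rangle|\leqslant\|H\|_{(s)}/(2\gamma). \tag{13}$$

On the other hand, Cauchy–Schwarz gives

$$\Big\|\widetilde H_k-\sum_{i\leqslant k}s_ix_ix_i'^H\Big\|_*\leqslant\sum_{i\leqslant k}s_i\big(\|u_i-x_i\|_2+\|v_i-x'_i\|_2\big)\leqslant\frac25\|H\|_{(k)} .$$

Since $\|V\|=1$, it follows that $\mathrm{Re}\langle\widetilde H_k,V\rangle\geqslant\frac35\|H\|_{(k)}$. The remainder $\widetilde H-\widetilde H_k$ annihilates the first $k$ singular vectors on both sides and has norm at most $s_k$. Hence

$$|\langle\widetilde H-\widetilde H_k,V\rangle|\leqslant\sum_{i\leqslant k}s_i\|u_i-x_i\|_2\|v_i-x'_i\|_2\leqslant\frac1{25}\|H\|_{(k)} .$$

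Thus $|\langle\widetilde H,V\rangle|\geqslant\frac12\|H\|_{(k)}$, and (13) completes the proof. ∎

**Proof of the upper bounds in Theorems 2.1 and 2.2** Put $s_0=\lceil C_0r/\rho\rceil$, which is at most $m$. Let $t$ be the vector of singular values of a maximizer in the definition of $\kappa$. Define a nonincreasing vector $w\in\mathbb R^m$ by

$$w_i=\frac4{s_0}\quad(i\leqslant s_0),\qquad w_i=\frac{4t_i}{s_0\rho}\quad(i>s_0).$$

Since $w\geqslant4t/(s_0\rho)$ coordinatewise, we have

$$\|w\|_{(s_0)}=4,\qquad\|w\|_2^2\leqslant\frac{32}{s_0},\qquad\Phi(w)\geqslant\frac{2\kappa}{C_0r}. \tag{14}$$

Let $s_j=2^js_0$ for all $j\geqslant0$ with $s_j\leqslant m$. The averages $\|w\|_{(s)}/s$ are nonincreasing in $s$, so Hardy's inequality gives

$$\sum_j\frac{\|w\|_{(s_j)}^2}{s_j}\leqslant2\sum_{s=1}^m\Big(\frac{\|w\|_{(s)}}{s}\Big)^2\leqslant8\|w\|_2^2\leqslant\frac{256}{s_0}. \tag{15}$$

For each power of two $k\leqslant r$, including $k=1$, put

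$$a_k=\sqrt{r/k}\,\Phi(I_k),\qquad\beta_k^2=\frac{a_k^{2/3}}{\sum_{k'}a_{k'}^{2/3}},\qquad\gamma_k=\max\{1,\beta_k\sqrt{r/k}\}.$$

Consider the list of pairs $(k,\gamma)$ consisting of all $(k,\gamma_k)$ and the extra pair $(r,1)$. It satisfies $\sum k\gamma^2\leqslant4r$. For each pair and each $s_j$, apply Proposition 4.2 with parameters $k$, $s_j$, and $2\gamma\|w\|_{(s_j)}$. Let $\mathcal A$ consist of all these measurements. By (15), their number is at most $Cmnr/s_0\leqslant Cp/C_0$, where $C$ does not depend on $C_0$. This is at most $p$ when $C_0$ is large.

For $s_j\leqslant s<2s_j$ we have $\|w\|_{(s)}\leqslant2\|w\|_{(s_j)}$. So every $H\in\ker\mathcal A$ and every pair in the list satisfy

$$\|H\|_{(s)}\geqslant\gamma\,\|w\|_{(s)}\|H\|_{(k)},\qquad s_0\leqslant s\leqslant m. \tag{16}$$

Next we define the decoder. Choose a vector $y$ of dual norm at most one with $\sum y_iw_i=\Phi(w)$. By rearranging $y$ and averaging its first $s_0$ coordinates, we may assume that it is nonnegative, nonincreasing, and constant on those coordinates. With $y_{m+1}=0$, put

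$$\|Z\|_y\triangleq\sum_iy_i\sigma_i(Z)=\sum_{s\geqslant s_0}(y_s-y_{s+1})\|Z\|_{(s)} .$$

This is a norm, and $\|Z\|_y\leqslant\Phi(Z)$. Let $X^\star$ minimize $\|Z\|_y$ subject to $\mathcal AZ=\mathcal AX$. The decoder returns $X^\star_r$. For the spectral norm one may take $\|Z\|_y=\|Z\|_{(s_0)}/s_0$.

Let $H=X^\star-X$. For $s\geqslant s_0$, Mirsky's inequality gives

$$\|X_r+H\|_{(s)}\geqslant\sum_{i\leqslant s}|\sigma_i(X_r)-\sigma_i(H)|\geqslant\|X_r\|_*+\|H\|_{(s)}-2\|H\|_{(r)} .$$

By (16) for the pair $(r,1)$, we have $\|H\|_{(r)}\leqslant\frac14\|H\|_{(s)}$. Therefore

$$\|X^\star\|_{(s)}-\|X\|_{(s)}\geqslant\tfrac12\|H\|_{(s)}-2\|X-X_r\|_{(s)} .$$

Sum with weights $y_s-y_{s+1}$ and use the optimality of $X^\star$. This gives $\|H\|_y\leqslant4\Phi(X-X_r)$. Summing (16) with the same weights gives $\|H\|_y\geqslant\gamma_k\Phi(w)\|H\|_{(k)}$. Hence, by (14),

$$\sigma_k(H)\leqslant\frac{\|H\|_{(k)}}k\leqslant\frac{2C_0\sqrt{r/k}}{\beta_k\kappa}\,\Phi(X-X_r).$$

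Splitting $H_r$ into dyadic blocks, we obtain

$$\Phi(H_r)\leqslant\sum_k\sigma_k(H)\Phi(I_k)\leqslant\frac{2C_0}{\kappa}\Big(\sum_ka_k^{2/3}\Big)^{3/2}\Phi(X-X_r), \tag{17}$$

where $k$ runs over the powers of two up to $r$.

Finally, $\Psi(Z)=\Phi(Z_{2r})$ is a unitarily invariant norm, so $X_r^\star$ is a best rank-$r$ approximation of $X^\star$ in $\Psi$. Thus

$$\Phi(X_r-X_r^\star)=\Psi(X_r-X^\star_r)\leqslant2\Psi(X_r-X^\star)\leqslant2\Phi(X-X_r)+4\Phi(H_r).$$

Together with (17), this yields

$$K_\Phi\leqslant3+\frac{8C_0}{\kappa}\Big(\sum_ka_k^{2/3}\Big)^{3/2}.$$

The sum has at most $\log_22r$ terms, which proves Theorem 2.2. For the Schatten norm with $q>2$, the numbers $a_k=\sqrt r\,k^{1/q-1/2}$ decay geometrically, and $\kappa\geqslant\frac12r^{1/q}\rho^{1-1/q}$. This proves Theorem 2.1. ∎

# 5 Conclusion

For $C_0rn\leqslant p\leqslant mn/2$, we determined the best uniform guarantee for low-rank approximation from noiseless linear observations in every unitarily invariant norm, up to powers of $\log2r$. In the spectral norm the order is $\sqrt r\,mn/p$, up to a factor $\log^22r$ in the lower bound. We do not know whether that factor can be removed. The operators attaining the upper bounds are obtained by a probabilistic argument, and we have not addressed explicit constructions or their sensitivity to measurement noise.
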